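# WHAT THE HEIGHT OF THE PEAK SAYS ABOUT THE EVIDENCE PROCEDURE

Claude

*Autonomous unpublished manuscript*

## Abstract

The evidence procedure is usually defended on the grounds that the posterior over the hyperparameters is sharply peaked. Wolpert and Strauss showed that this defense is inadequate. We ask what the height of the peak does imply. For conditional priors of exponential form, the model puts a ceiling on the posterior density of the hyperparameters, whatever the likelihood. Let $h$ be the largest fraction of this ceiling that the evidence reaches, and set the hyperparameters where it does so. Let $\omega$ be one minus the total variation distance between the resulting posterior and the hierarchical Bayesian one.

For one hyperparameter and $h\le 1/2$ we prove that $h\le\omega\le 2h\log(e/2h)$, and that both bounds are sharp for every such $h$. For $k$ uncoupled hyperparameters we find the sharp upper bound in variational form. The lowest peak compatible with vanishing error then lies between $(2e)^{-k}$ and $e(2e)^{-k}$. For $k\ge2$ coupled hyperparameters a low peak need not entail any appreciable error. However, if the sufficient statistic has a log-concave density under the procedure's posterior, then $\omega\le C_kh^{2/(k+1)}$, and this exponent is optimal.

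> "... there is no one less Bayesian than an empirical Bayesian."
> – D. V. Lindley, in [11]

## 1 Introduction

Suppose that the prior over a hypothesis $f$ depends on a hyperparameter $\gamma$, and that we have data $D$. The hierarchical Bayesian posterior $P(f\mid D)$ is the average of $P(f\mid\gamma,D)$ over the "evidence" $P(\gamma\mid D)$. The evidence procedure skips the average and uses the single $\gamma$ at which the evidence peaks. The customary defense is that little is lost if the peak is sharp.

Wolpert and Strauss [18] raised two objections to that defense. First, the position and sharpness of the peak depend on how $\gamma$ is parameterized. Second, a sharp peak can go together with a poor approximation. Indeed their theorem four gives a lower bound on the error which *grows* with the height of the peak. That bound also involves the position of a second peak, which must be found anew for each quantity of interest.

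What, then, does the height of the peak tell us by itself? We answer this for the exponential priors $P(f\mid\gamma)\propto K(f)e^{-\gamma\cdot U(f)}$ discussed in [18]. The data can tell us no more about $\gamma$ than $f$ itself would, so the evidence has a ceiling. We locate the peak, and measure its height $h$, relative to that ceiling. This disposes of the first objection. We then determine how the overlap $\omega$ between the procedure's posterior and the true one can vary for a given $h$. Its infimum is $h$, and its supremum is as follows.

| Hyperparameters | Supremum of $\omega$ |
|---|---|
| one | $2h\log(e/2h)$, for every $h\le1/2$ |
| $k$, uncoupled | asymptotic to $2^kh\log^k(1/h)/k!$ as $h\to0$ |
| $k\ge2$, with $U$ log-concave under the procedure's posterior | of order $h^{2/(k+1)}$ as $h\to 0$ |
| $k\ge2$, unrestricted | $1$ |

Here the extremes are approached along sequences of models. None of the bounds involves the dimension of $f$ or the amount of data.

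Most earlier comparisons of the two posteriors are asymptotic or tied to a particular likelihood. Kass and Steffey [10] give expansions for low-dimensional quantities, and MacKay [12] analyzes gaussian linear models. Petrone, Rousseau and Scricciolo [14] and Rizzelli, Rousseau and Petrone [16] prove large-sample merging under regularity conditions. Huggins et al. [8] give finite-sample upper bounds on the errors of variational approximations. The ceiling comes from the convex duality behind the variational bounds of [9, 13], and the easy inequality $\omega\ge h$ is immediate from that duality. Our contribution is the converse inequalities and their sharpness.

Section 2 defines the ceiling, and section 3 evaluates it for gaussian priors. Sections 4 through 6 treat a single hyperparameter, uncoupled hyperparameters, and coupled ones.

Throughout, the object being approximated is the full posterior. A small overlap means that *some* event gets a badly wrong probability. As stressed in [12, 18], particular low-dimensional expectation values may still be accurate.

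## 2 How peaked can the evidence be?

Let $\gamma$ and $U(f)$ lie in $\mathbb R^k$, and let

$$P(f\mid\gamma)=K(f)\,e^{-\gamma\cdot U(f)}/Z(\gamma). \tag{1}$$

The space of $f$ and its reference measure are arbitrary. We always assume that $P(\gamma)$ is a probability density which is positive on an open convex set $G$ and zero elsewhere, and that $0<Z<\infty$ on $G$. The likelihood $P(D\mid f)$ is arbitrary, subject to $0<P(D)<\infty$.

Write

$$w(\gamma)=P(\gamma)/Z(\gamma),\qquad M(u)=\int_G d\gamma\, w(\gamma)e^{-\gamma\cdot u},\qquad c(\gamma)=\inf_{u\in\mathbb R^k}e^{\gamma\cdot u}M(u).$$

Then $P(f)=K(f)M(U(f))$, so $M$ is finite somewhere. If we were told that $U(f)=u$, our density for $\gamma$ would be $w(\gamma)e^{-\gamma\cdot u}/M(u)$. The evidence is an average of such densities, so it can never exceed the *ceiling*

$$H(\gamma)=\sup_{u\in\mathbb R^k} \frac{w(\gamma)e^{-\gamma\cdot u}}{M(u)}=\frac{w(\gamma)}{c(\gamma)} .$$

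**Lemma:** We have $0<c<\infty$ on $G$, and $c=0$ off $G$. For every $u$, $M(u)=\sup_{\gamma\in G}c(\gamma)e^{-\gamma\cdot u}$.

**Proof:** Write $e^{\gamma\cdot u}M(u)=\int dx\,w(\gamma+x)e^{-x\cdot u}$, with $w=0$ off $G$. If $\gamma\in G$, pairing $x$ with $-x$ bounds this below by $\int dx\sqrt{w(\gamma+x)w(\gamma-x)}>0$.

If $\gamma\notin G$, there is a $v$ such that $x\cdot v>0$ whenever $\gamma+x\in G$. Take $u=u_0+sv$ with $M(u_0)<\infty$. The integral tends to zero as $s\to\infty$, by dominated convergence.

Finally, $\log M$ is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. So it is the supremum of its affine minorants. QED.

Define the *relative height* of the evidence at $\gamma$ by

$$h(\gamma)=\frac{P(\gamma\mid D)}{H(\gamma)}=\int df\,P(f\mid D)\,\frac{c(\gamma)e^{-\gamma\cdot U(f)}}{M(U(f))}\ \in(0,1]. \tag{2}$$

Let $h=\sup_\gamma h(\gamma)$, and let $\gamma^*$ be any maximizer. Statements about $\gamma^*$ presume that one exists. This is automatic for bounded $G$, since (2) is upper semicontinuous and vanishes off $G$.

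A change of variables multiplies evidence and ceiling by the same Jacobian. Hence $h$ and $\gamma^*$ do not depend on the parameterization. In coordinates where the ceiling is flat, $\gamma^*$ is the ordinary peak of the evidence.

By the lemma, the true posterior is an envelope as well as an average:

$$P(f\mid D)=\sup_{\gamma\in G}\ h(\gamma)\,P(f\mid\gamma,D).$$

This is the representation used in [9, 13]. In that language $hP(D)$ is the optimized variational lower bound on $P(D)$, so our theorems also say when a large gap $\log(1/h)$ in that bound forces a large error.

Suppose we set the hyperparameters to some $\kappa\in G$. Define the *overlap* and the *error* by

$$\omega(\kappa)=\int df\,\min[P(f\mid D),P(f\mid\kappa,D)],\qquad \Delta(\kappa)=1-\omega(\kappa).$$

Thus $\Delta(\kappa)$ is half the $L^1$ difference between the two posteriors. Equivalently, it is the worst error in the expectation of a function with values in $[0,1]$. We abbreviate $\omega(\gamma^*)$ and $\Delta(\gamma^*)$ to $\omega$ and $\Delta$.

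Let $P_\kappa$ and $E_\kappa$ refer to $P(f\mid\kappa,D)$, and put

$$r_\gamma(u)=h(\kappa)\frac{c(\gamma)}{c(\kappa)}\,e^{(\kappa-\gamma)\cdot u},\qquad r(u)=\sup_{\gamma\in G}r_\gamma(u).$$

Then $r(U(f))=P(f\mid D)/P(f\mid\kappa,D)$, and

$$E_\kappa\, r_\gamma(U)=h(\gamma)\le h\quad\text{for all }\gamma\in G. \tag{3}$$

Since $r\ge r_\kappa=h(\kappa)$, we get

$$\omega(\kappa)=E_\kappa\min(1,r)=\int_0^1dy\,P_\kappa(r>y)\ \ge\ h(\kappa). \tag{4}$$

In particular $\Delta\le1-h$. A peak that comes close to the ceiling does justify the evidence procedure, for any $k$ and any likelihood.

In constructing examples we will specify $U$ and $w$, with $U$ and $G$ bounded, and take $P(\gamma)\propto w(\gamma)Z(\gamma)$. A constant factor in $w$ is immaterial. These examples do not depend on the ceiling's use of values $u$ which $U$ never takes. One can adjoin hypotheses of zero likelihood on which $U$ takes every value, while keeping $w$, $h$ and $\omega$ unchanged.

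## 3 The Gaussian priors case

Let $f\in\mathbb R^N$ and $P(f\mid\alpha)\propto\alpha^{N/2}e^{-\alpha|f|^2}$. Take any gamma hyperprior $P(\alpha)\propto\alpha^{a_0-1}e^{-b_0\alpha}$, and put $a=a_0+N/2$. Given $|f|^2=u$, the density of $\log\alpha$ is $z^ae^{-z}/\Gamma(a)$, where $z=\alpha(u+b_0)$. So in the coordinate $\log\alpha$ the ceiling is the constant

$$H_a=(a/e)^a/\Gamma(a).$$

By Binet's form of Stirling's formula, $H_a/\sqrt a$ increases to $1/\sqrt{2\pi}$. Thus our procedure is the familiar one of maximizing $P(\log\alpha\mid D)$, and $h$ is the height of that peak divided by roughly $\sqrt{N/4\pi}$. (When the distributions over $\log\alpha$ are nearly gaussian, $1-h^2$ plays the role of the fraction of missing information of [5].)

Consider first the likelihood used in [18], $P(D\mid f)\propto e^{-\beta|f-D|^2}$, with $|D|^2=Nd^2$ and $2\beta d^2>1$. Here $P(D\mid\alpha)\propto(\sqrt v\,e^{-vd^2})^N$, where $v=\alpha\beta/(\alpha+\beta)$. This is maximized at $\alpha_{ev}=\beta/(2\beta d^2-1)$. There its logarithm has second derivative $-(N/2)[\beta/(\alpha_{ev}+\beta)]^2$ with respect to $\log\alpha$. So by Laplace's method, as $N\to\infty$,

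$$h\ \to\ \frac{\beta}{\alpha_{ev}+\beta}=1-\frac1{2\beta d^2}.$$

This explains why sharpening the peak by raising $N$ did not help in [18]: the ceiling rises at the same rate as the peak. By (4) and theorem two below, for large $N$ the error is within absolute constant factors of $1/(2\beta d^2)$.

Next consider any likelihood, however nonlinear or multimodal, that depends on $f$ only through its projection onto an $n$-dimensional subspace. The evidence is then that of an $n$-dimensional problem, so it is at most $H_{a_0+n/2}$. Therefore

$$h\le\sqrt{(n+2a_0)/(N+2a_0)} .$$

If the right-hand side is $0.01$, theorem one below shows that every value of $\alpha$ gives an error above $0.9$, for every data set.

## 4 Formal bounds for one hyperparameter

We first show that a low peak forces a large error, with no assumption on the likelihood. The bound applies to every choice of hyperparameter value, and even to averages over several values. We then show that under convexity assumptions any shortfall from the ceiling forces some error.

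Define $\Phi(x)=\int_0^1dy\,\min(1,x/y)$. So $\Phi(x)=x\log(e/x)$ for $x\le1$, and $\Phi(x)=1$ for $x\ge1$.

**Theorem 1:** Let $k=1$. Any weighted average of $m$ distributions $P(f\mid\kappa_i,D)$, with $\kappa_i\in G$, has overlap at most $\Phi(2mh)$ with the true posterior. In particular,

$$h\ \le\ \omega\ \le\ \sup_{\kappa\in G}\omega(\kappa)\ \le\ \Phi(2h).$$

**Proof:** Fix $\kappa$ and $y>0$. Each set $\{u:r_\gamma(u)>y\}$ is an open ray, the whole line, or empty. By (3) and Markov's inequality, $U$ falls in it with probability at most $h/y$.

The sets that are unbounded above are nested, and their union is the union of an increasing sequence of them. So that union also has probability at most $h/y$. The same holds for the sets that are unbounded below. Hence

$$P_\kappa(r>y)\le\min(1,2h/y). \tag{5}$$

Now let $p=P(f\mid D)$ and $p_i=P(f\mid\kappa_i,D)$, and let the weights be $a_i$. We have $\min(p,\sum a_ip_i)\le\sum\min(p,a_ip_i)$. By (5),

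$$\int df\,\min(p,a_ip_i)\le\int_0^{a_i}dy\,\min(1,2h/y).$$

The right-hand side is concave in $a_i$. So the sum over $i$ is largest when every $a_i=1/m$, and it then equals $\Phi(2mh)$. QED.

The argument for (5) is the one behind the two-sided Chernoff bound; compare [3]. Theorem five will show that $\Phi(2h)$ cannot be lowered for any $h$.

Theorem one has two further consequences. First, no rule for choosing the hyperparameter, even one with access to the true posterior, can improve on the overlap of $\gamma^*$ by more than a logarithmic factor. Second, suppose one replaces the single value by a grid of values, as in [17]. Then more than $0.09/h$ grid points are needed to reach overlap $1/2$, however they are placed and weighted.

**Theorem 2:** Let $k=1$. Assume that $P(f\mid\gamma^*,D)$ is a log-concave density on $\mathbb R^N$ and that $U$ is convex on its support. Then

$$(1-h)^2/20\ \le\ \Delta\ \le\ 1-h .$$

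If moreover $U$ is a polynomial of degree at most two, then $\Delta\ge\epsilon_0(1-h)$ for an absolute constant $\epsilon_0>0$.

**Proof:** The upper bound is (4). Take $\kappa=\gamma^*$ and drop the subscripts on $P_\kappa$ and $E_\kappa$. We may assume that $\eta=1-h$ is positive. Since $Er=1$, we have $\Delta=E(1-r)_+=E(r-1)_+$.

Applying (3) on both sides of $\gamma^*$ shows that $U$ has a finite mean $\mu$. By (3) and Jensen's inequality, $r_\gamma(\mu)\le h$ for every $\gamma$. So the convex function $r$ attains its minimum value $h$ at $\mu$.

The set $\{u:r(u)\le1-\eta/2\}$ is a compact interval $[a,b]$ containing $\mu$. By the proof of (5), each of the two complementary rays has probability at most $h/(1-\eta/2)\le1-\eta/2$. Put $p=P(U<a)$ and $q=P(a\le U\le b)$. Then

$$1-p\ge\eta/2,\qquad p+q\ge\eta/2,\qquad \Delta\ge q\eta/2 .$$

If $q\ge\eta/10$ we have the first claim. So assume $q<\eta/10$, which gives $p>4q$.

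By Prékopa's theorem that marginals of log-concave functions are log-concave [15], $F(u)=P(U\le u)$ is log-concave. With $b'=3b-2a$, this gives

$$F(b')\le F(b)^3/F(a)^2\le(p+q)^3/p^2\le p+4q .$$

Hence $P(U>b')\ge\eta/10$. If $u>b'$ then $(2\mu+u)/3>b$, so convexity gives $1-\eta/2<(2h+r(u))/3$. That is, $r(u)>1+\eta/2$. Therefore $\Delta\ge\eta^2/20$ in this case too.

For the second claim, put $\sigma=E|U-\mu|$. This is positive, since otherwise $1=Er=h$. We use the inequality of Carbery and Wright [4]: under a log-concave density, any nonzero polynomial $Q$ of degree at most two satisfies $P(|Q|\le\epsilon E|Q|)\le C\sqrt\epsilon$, where $C\ge1$ is absolute. Since $E|U-x|\ge\sigma/2$ for all $x$, the probability that $U$ falls in a given interval of length $\epsilon\sigma$ is at most $C\sqrt\epsilon$.

The function $g=(r-h)/\eta$ is convex and vanishes at $\mu$. Suppose that $|g-1|\le\epsilon$ at two points on the same side of $\mu$, at distances $d_1<d_2\le2\sigma$ from it. Then $1-\epsilon\le(d_1/d_2)(1+\epsilon)$, so $d_2-d_1\le4\epsilon\sigma$. Since also $P(|U-\mu|>2\sigma)\le1/2$,

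$$P(|g-1|\le\epsilon)\le 1/2+4C\sqrt\epsilon .$$

Taking $\epsilon=(16C)^{-2}$ gives $\Delta=(\eta/2)E|g-1|\ge\epsilon\eta/8$. QED.

Theorem two covers the gaussian and entropic priors of [18] with any log-concave likelihood. For those models the error is small exactly when the peak nearly touches the ceiling, uniformly in the dimension and the data.

## 5 Using evidence with many hyperparameters

Call the hyperparameters *uncoupled* if $G$ is a product of intervals and $w(\gamma)=\prod_jw_j(\gamma_j)$. This holds when they are independent *a priori* and each governs its own block of coordinates of $f$, as with one regularization constant for each layer of a neural net. The likelihood may tie the blocks together in any way. In this case $M$ and $c$ are products of one-dimensional functions $M_j$ and $c_j$.

For $s\in[0,\infty)^k$ write $\|s\|=\sum_js_j$. Call a random vector $S\in[0,\infty)^k$ *admissible* if

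$$P(S_1\ge s_1,\dots,S_k\ge s_k)\le e^{-\|s\|}\quad\text{for all }s\in[0,\infty)^k .$$

Define

$$\Omega_k(h)=\sup_{S\text{ admissible}}E\min\big(1,\ 2^kh\,e^{\|S\|}\big).$$

We show in turn that $\Omega_k$ bounds the overlap, how large it is, and that it is the best possible bound.

**Theorem 3:** For $k$ uncoupled hyperparameters, $h\le\omega\le\Omega_k(h)$.

**Proof:** Take $\kappa=\gamma^*$. Then $r_\gamma(u)=h\prod_jg_j(\gamma_j,u_j)$, where

$$g_j(\gamma_j,u_j)=\frac{c_j(\gamma_j)}{c_j(\gamma_j^*)}\,e^{(\gamma_j^*-\gamma_j)u_j}.$$

So $r(U)=h\prod_jT_j$, where $T_j=\sup_{\gamma_j}g_j(\gamma_j,U_j)$.

Fix a set of indices $J$ and numbers $y_j>1$. Applying (3) with $\gamma_j=\gamma_j^*$ for $j\notin J$ gives $E_\kappa\prod_{j\in J}g_j\le1$. So the probability that $g_j>y_j$ for all $j\in J$ is at most $\prod_J(1/y_j)$.

The event $T_j>y_j$ says that $U_j$ lies in one of at most two rays, each an increasing limit of rays $\{g_j(\gamma_j,\cdot)>y_j\}$. Summing over the choices of rays,

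$$P_\kappa(T_j>y_j\text{ for all }j\in J)\le\prod_{j\in J}(2/y_j).$$

By continuity of the bound, the same holds for the events $T_j\ge y_j$. Therefore $S_j=\max[0,\log(T_j/2)]$ defines an admissible vector. Since $r\le2^khe^{\|S\|}$, the result follows from (4). QED.

**Theorem 4:** Put $t=\log(1/2^kh)$.

(i) If $t\le k-1$, then $\Omega_k(h)=1$.

(ii) If $t>k$, then $\Omega_k(h)\le(t/k)^ke^{k-t}<1$.

(iii) If $t\ge0$, then

$$e^{-t}\sum_{j=0}^k\frac{t^j}{j!}\ \le\ \Omega_k(h)\ \le\ e^{-t}\sum_{j=0}^k\binom kj\frac{t^j}{j!}.$$

**Proof:** We are maximizing $E\min(1,e^{\|S\|-t})$. Part (i) is trivial for $k=1$. For $k\ge2$, take $S$ uniform on the simplex $\|S\|=k-1$. It is admissible because $(1-\|s\|/(k-1))_+^{k-1}\le e^{-\|s\|}$.

For (ii), let $0<\lambda<1$ and write $e^{\lambda S_j}=1+\int_0^{S_j}ds\,\lambda e^{\lambda s}$. Expanding the product over $j$ and using admissibility gives

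$$Ee^{\lambda\|S\|}\le\sum_J\Big(\frac{\lambda}{1-\lambda}\Big)^{|J|}=(1-\lambda)^{-k}.$$

Now use $\min(1,z)\le z^\lambda$ with $\lambda=1-k/t$.

For the lower bound in (iii), take independent standard exponential variables $S_j$. The expectation is then the probability that a sum of $k+1$ such variables exceeds $t$, which is the stated sum.

For the upper bound, scale $S$ down to a vector $S'$ with $\|S'\|=\min(\|S\|,t)$. The same expansion with $\lambda=1$ gives

$$e^{\|S'\|}\le\sum_J\int_{s\in[0,\infty)^J,\ \|s\|\le t}ds\ e^{\|s\|}\,\mathbf 1\{S_j\ge s_j\text{ for all }j\in J\}.$$

The term for $J$ has expectation at most $t^{|J|}/|J|!$. Multiply by $e^{-t}$. QED.

For $k=1$ the two sides of (iii) agree, so $\Omega_1(h)=\Phi(2h)$. For every fixed $k$, both sides are asymptotic to $2^kh\log^k(1/h)/k!$ as $h\to0$.

**Theorem 5:** Let $k\ge1$, $0<h_0\le1$ and $h_0\le\omega_0\le\Omega_k(h_0)$. There are models with $k$ uncoupled hyperparameters for which $(h,\omega)$ is arbitrarily close to $(h_0,\omega_0)$.

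**Proof:** We may assume that $\omega_0=E\min(\theta,2^kh_0e^{\|S\|})$ for an admissible $S$ and some $\theta\in[h_0,1]$, since such values are dense in $[h_0,\Omega_k(h_0)]$. The idea is to make $M$ so steep that its exponential minorants act like step functions, for which Markov's inequality loses nothing. The model has parameters $q$, $n$ and $R$. We let $R\to\infty$, then $n\to\infty$, then $q\to1$.

*The posterior.* Fix $1<q\le\sqrt2$. Put

$$X_j=\lfloor\log_q(2e^{S_j})\rfloor-2\ge0,\qquad b=\lfloor\log_q(\theta/h_0)\rfloor .$$

Choose integers $0\le Y_j\le X_j$ with $\|Y\|=\min(\|X\|,b)$, and attach independent fair signs $\xi_j$. By admissibility, for any set of indices $J$, signs $e_j$ and integers $i_j\ge0$,

$$P(\xi_j=e_j\text{ and }Y_j\ge i_j\text{ for all }j\in J)\le\prod_{j\in J}q^{-i_j-2}. \tag{6}$$

Also $h_0q^{\|Y\|}\le1$, and its mean $\omega_q$ tends to $\omega_0$ as $q\to1$.

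A hypothesis $f$ is a list of $k$ pairs (sign, level), with levels in $\{0,\dots,n\}$ and $n>b$. Let $\|f\|$ be the sum of its levels, and let $K=1$. Let $\rho$ be the distribution of the list of pairs $(\xi_j,Y_j)$. Let $\nu$ make the first pair uniform over $(+,1),\dots,(+,n)$ and all other pairs $(+,0)$. Whatever the prior, we can choose the likelihood so that

$$P(f\mid D)=h_0\,q^{\|f\|}\rho(f)+(1-\omega_q)\,\nu(f). \tag{7}$$

*The prior.* If the $j$th pair is $(\pm,i)$, set $U_j=\pm(1-R^{-2i-1})$. The function

$$1+\sum_{l=1}^n(q^l-q^{l-1})\big[e^{-R^{2l}(1-u)}+e^{-R^{2l}(1+u)}\big]$$

is the Laplace transform of a symmetric positive measure with finite support. Smooth that measure into a symmetric positive density $w_j$ on a bounded open interval, so that $M_j$ is within $1/R$ of this function on $[-1,1]$. As $R\to\infty$, $M_j$ tends to $q^i$ at level $i$. By symmetry and convexity, $c_j(0)=M_j(0)\to1$.

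*The minorants.* Let $\gamma$ depend on $R$ in any way, and put $\ell_j(u)=c_j(\gamma_j)e^{-\gamma_ju}\le M_j(u)$. Pass to a subsequence along which each $\gamma_j$ converges in $[-\infty,\infty]$ and each $\ell_j$ converges at every pair. The limit of $\ell_j$ is at most $q^i$ at level $i$.

If $\gamma_j$ has a finite limit $\bar\gamma_j$, then the limit of $\ell_j$ depends only on the sign. So it is at most 1, and its average over the two signs is at most $(1+e^{-2|\bar\gamma_j|})/2$.

If $\gamma_j\to-\infty$, then the limit of $\ell_j$ vanishes on negative pairs. Unless it vanishes identically, let $i_j$ be the lowest level at which it is nonzero. If $i_j<n$, the ratio of $\ell_j$ at levels $i_j+1$ and $i_j$ stays bounded, so $|\gamma_j|R^{-2i_j-1}$ stays bounded. Then $|\gamma_j|R^{-2i_j-3}\to0$, so the limit is the same at all levels above $i_j$. Whether or not $i_j<n$, we get

$$\lim\ell_j\le q^{i_j+1}\,\mathbf 1\{\text{sign}=+,\ \text{level}\ge i_j\}. \tag{8}$$

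The case $\gamma_j\to+\infty$ is the mirror image.

*The peak.* Insert (7) into (2). In all these cases, summing a geometric series over the level of the first pair shows that $\nu$ contributes at most $\delta_n=q^2/[(q-1)n]$ to the limit of $h(\gamma)$. The other term of (7) contributes $h_0E_\rho\prod_j\lim\ell_j$. By (6) and (8), this is at most $h_0/q$ if any $\gamma_j$ diverges. Otherwise it is at most $h_0\prod_j(1+e^{-2|\bar\gamma_j|})/2$. For $\gamma=0$ it equals $h_0$.

Apply this to $\gamma=\gamma^*$, which does at least as well as $\gamma=0$. As $R\to\infty$ and then $n\to\infty$, it follows that $\gamma^*\to0$ and $h\to h_0$.

*The overlap.* We have $P(f\mid0,D)\propto P(f\mid D)/M(U(f))$. As $R\to\infty$, the right-hand side tends to $h_0\rho$ plus a measure of mass at most $\delta_n$. Since $|U_j|\le1$ and $\gamma^*\to0$, the total variation distance from $P(f\mid\gamma^*,D)$ to $\rho$ tends to zero. Finally, $\nu$ gives mass at most $b/n$ to the support of $\rho$. So the overlap of $\rho$ with (7) lies between $\omega_q$ and $\omega_q+b/n$. QED.

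Theorems three through five exhibit a threshold of $1/2e$ per hyperparameter. If $h\ge e(2e)^{-k}$, the error can be arbitrarily small, although such a peak is exponentially far below the ceiling. If $h\le\eta^k$ for a fixed $\eta<1/2e$, the overlap is exponentially small in $k$ for every likelihood.

## 6 What if the hyperparameters are coupled?

Without the product structure, the two rays of theorem one become a continuum of half-spaces, and the conclusion can fail completely.

In this section $k\ge2$ and $p=(k+1)/2$. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide positive constants depending only on $k$. Let $\phi(s)$ and $\psi(s)$ be the averages of $e^{sx_1}$ over the unit sphere and the unit ball of $\mathbb R^k$. By Laplace's method, for $s\ge0$,

$$\phi(s)\asymp e^s(1+s)^{1-p},\qquad \psi(s)\asymp e^s(1+s)^{-p}.$$

For $\lambda\ge1$ put $B_\lambda(s)=\phi(\lambda s)/\phi(\lambda)$. This is increasing in $s$, and $B_\lambda(s)\asymp e^{-\lambda(1-s)}$ for $1/2\le s\le1$. Moreover $B_\lambda(|u|)$ is the Laplace transform of a uniform measure on the sphere of radius $\lambda$.

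Both examples below have $U(f)=f$, a constant likelihood, and $K$ equal to the uniform distribution $\rho$ on the unit sphere or ball. We specify $M$, as a function of the radius $s$, to be 1 plus a positive combination of the $B_\lambda$. It is understood that the corresponding measure is smoothed into a radial positive density on a bounded open ball, changing $M$ on $[0,1]$ by a factor that tends uniformly to 1. By (2) and the definition of $c$,

$$h(\gamma)=\frac{c(\gamma)\,E_\rho e^{-\gamma\cdot f}}{E_\rho M},\qquad c(0)=M(0),\qquad c(\gamma)\le e^{-s|\gamma|}M(s)\quad(0\le s\le1). \tag{9}$$

**Theorem 6:** Let $k\ge2$ and $0<h_0<1$. There are models for which $(h,\omega)$ is arbitrarily close to $(h_0,1)$.

**Proof:** Use the sphere, with $M=1+(1/h_0-1)B_\lambda$, and let $\lambda\to\infty$. Since $M$ is constant on the sphere, $P(f\mid D)=\rho=P(f\mid0,D)$. Also $h(0)\to h_0$.

Taking $s=1$ in (9) gives $h(\gamma)\le e^{-|\gamma|}\phi(|\gamma|)$, which tends to zero as $|\gamma|\to\infty$. So $\gamma^*$ stays bounded. Suppose it tends to $\bar\gamma$ along a subsequence. Using (9) with a fixed $s<1$, and then letting $s\to1$, gives

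$$\limsup h\le h_0\,e^{-|\bar\gamma|}\phi(|\bar\gamma|).$$

This is less than $h_0$ unless $\bar\gamma=0$. Hence $\gamma^*\to0$, $h\to h_0$ and $\omega\to1$. QED.

In this example $U$ lives on the boundary of a convex set. If we exclude such behavior by assuming log-concavity, a low peak again forces a large error, but at a slower rate.

**Theorem 7:** Let $k\ge2$ and $\kappa\in G$. If $U$ has a log-concave density on $\mathbb R^k$ under $P(f\mid\kappa,D)$, then $\omega(\kappa)\lesssim h^{2/(k+1)}$. Conversely, there are models meeting this assumption at $\kappa=\gamma^*$ for which $h\to0$ and $\omega\gtrsim h^{2/(k+1)}$.

**Proof:** For a distribution on $\mathbb R^k$, let $W_\epsilon$ be the union of all open half-spaces of probability at most $\epsilon$. We use the classical estimate that $W_\epsilon$ has probability $\lesssim\epsilon^{1/p}$ for the uniform distribution on any convex body [1, 2]. We first extend it to log-concave densities by slicing into level sets. (For related estimates see [6, 7].)

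Let $\pi$ be the upper semicontinuous version of the density of $U$, with maximum $\pi_0$. Put $L_s=\{\pi\ge\pi_0e^{-s}\}$ and $a_s=\pi_0e^{-s}\,\mathrm{vol}(L_s)$. Let $\pi_s$ be the uniform density on $L_s$. Then $\pi=\int_0^\infty ds\,a_s\pi_s$ and $\pi\ge a_s\pi_s$, so $a_s\le1$. For $s\ge1$, shrinking $L_s$ toward a mode by the factor $s$ takes it into $L_1$, so $a_s\le s^ke^{1-s}$.

A half-space of probability at most $\epsilon$ under $\pi$ has probability at most $\epsilon/a_s$ under $\pi_s$. Since $p>1$, it follows that

$$P_\kappa(U\in W_\epsilon)\lesssim\int_0^\infty ds\,a_s(\epsilon/a_s)^{1/p}\lesssim\epsilon^{1/p}.$$

For $y>h$, each nonempty set $\{r_\gamma>y\}$ is an open half-space, of probability at most $h/y$ by (3). Hence $P_\kappa(r>y)\lesssim(h/y)^{1/p}$, and this is trivial for $y\le h$. Integrating in (4) proves the first claim.

For the converse use the ball, with

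$$M=1+\epsilon\,(\lambda_1^pB_{\lambda_1}+\lambda_2^pB_{\lambda_2}),\qquad \lambda_2^{p-1}=\lambda_1^p,\qquad\lambda_1\to\infty .$$

Then $c(0)\to1$. For $|\gamma|\ge2$ take $s=1-1/|\gamma|$ in (9). Since $\lambda^pe^{-\lambda/|\gamma|}\lesssim|\gamma|^p$ for all $\lambda$, we get

$$c(\gamma)\,\psi(|\gamma|)\lesssim|\gamma|^{-p}+\epsilon .$$

Fix $\epsilon$, depending only on $k$, so small that the left-hand side is below $1/2$ once $|\gamma|$ exceeds some constant. Comparing with $\gamma=0$ shows that $|\gamma^*|\lesssim1$. So $P(f\mid\gamma^*,D)\propto\rho(f)e^{-\gamma^*\cdot f}$ is log-concave and is $\asymp\rho$.

Since $E_\rho B_\lambda\asymp1/\lambda$, we have $E_\rho M\asymp\lambda_1^p$. So by (9), $h\asymp\lambda_1^{-p}$. On the shell $1-|f|\le1/\lambda_1$ we have $M\gtrsim\lambda_1^p$, and the true posterior $\rho M/E_\rho M$ is therefore $\gtrsim\rho$ there. That shell alone gives $\omega\gtrsim1/\lambda_1\asymp h^{1/p}$. QED.

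## References

[1] I. Bárány, "Random points and lattice points in convex bodies," *Bull. Amer. Math. Soc.*, Vol. 45, pp. 339–365, 2008.

[2] I. Bárány, D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, Vol. 35, pp. 274–291, 1988.

[3] S. Brazitikos, G. Chasapis, "Sharp estimates for the Cramér transform of log-concave measures and geometric applications," arXiv:2405.07253, 2024.

[4] A. Carbery, J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, Vol. 8, pp. 233–248, 2001.

[5] A. P. Dempster, N. M. Laird, D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. R. Stat. Soc. B*, Vol. 39, pp. 1–38, 1977.

[6] A. Giannopoulos, M. Pafis, "Wet-part doubling for log-concave probability measures," arXiv:2611.29020, 2026.

[7] A. Giannopoulos, N. Tziotziou, "Moments of the Cramér transform of log-concave probability measures," arXiv:2503.19528, 2025.

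[8] J. H. Huggins, M. Kasprzak, T. Campbell, T. Broderick, "Validated variational inference via practical posterior error bounds," arXiv:1910.04102, 2019.

[9] T. S. Jaakkola, M. I. Jordan, "Bayesian parameter estimation via variational methods," *Statistics and Computing*, Vol. 10, pp. 25–37, 2000.

[10] R. E. Kass, D. Steffey, "Approximate Bayesian inference in conditionally independent hierarchical models (parametric empirical Bayes models)," *J. Amer. Statist. Assoc.*, Vol. 84, pp. 717–726, 1989.

[11] D. V. Lindley, discussion of J. B. Copas, "Compound decisions and empirical Bayes," *J. R. Stat. Soc. B*, Vol. 31, 1969.

[12] D. J. C. MacKay, "Comparison of approximate methods for handling hyperparameters," *Neural Computation*, Vol. 11, pp. 1035–1068, 1999.

[13] J. A. Palmer, D. P. Wipf, K. Kreutz-Delgado, B. D. Rao, "Variational EM algorithms for non-Gaussian latent variable models," in *Advances in Neural Information Processing Systems 18*, 2006.

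[14] S. Petrone, J. Rousseau, C. Scricciolo, "Bayes and empirical Bayes: do they merge?" *Biometrika*, Vol. 101, pp. 285–302, 2014.

[15] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, Vol. 34, pp. 335–343, 1973.

[16] S. Rizzelli, J. Rousseau, S. Petrone, "Empirical Bayes in Bayesian learning: understanding a common practice," arXiv:2402.19036, revised 2026.

[17] H. Rue, S. Martino, N. Chopin, "Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations," *J. R. Stat. Soc. B*, Vol. 71, pp. 319–392, 2009.

[18] D. H. Wolpert, C. E. M. Strauss, "What Bayes has to say about the evidence procedure," in *Maximum Entropy and Bayesian Methods*, G. Heidbreder (Ed.), Kluwer, 1996.
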